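# A note on ℓ₁ recovery in the blind deconvolution of multiple sparse signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof that an invertible filter and $N$ random $T$-sparse inputs of length $L$ can be recovered from their convolutions by $\ell_1$ minimization, in the regime $L\gtrsim N\gtrsim T^2$ announced in Cosse 2017 [1]. That paper allows an arbitrary linear normalization in the convex program. In this generality its theorem is false, as we show with two-spike inputs. We then correct the hypothesis on the normalization and prove the theorem with the same sample complexity, probability and conclusion. The proof needs only Cauchy–Schwarz, Parseval and two scalar tail bounds. Finally, when the moduli of the spikes are independent of their positions, we show that suitable normalizations can be built from the data. At the cost of one logarithmic factor, polynomially many instances of the program then recover any invertible filter.

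**Keywords:** Blind deconvolution, $\ell_1$-minimization, Sparse recovery, Linear programming.

## 1. INTRODUCTION

We observe the circular convolutions of an unknown filter $h$ with $N$ unknown sparse inputs, and wish to solve

$$\text{find } h,x_1,\dots,x_N\in\mathbb R^L\quad\text{subject to}\quad y_n=h*x_n,\quad n=1,\dots,N.\tag{1}$$

Entries are indexed by $\mathbb Z_L$. We write $S^jv[t]=v[t-j]$ and $\hat v[k]=\sum_t v[t]e^{-2\pi \mathrm i kt/L}$. Shifts act on tuples of vectors componentwise, and inner products are linear in their second argument. The data determine a solution of (1) at best up to a scaling and a shift.

We assume that $\hat h$ has no zero, so that $h$ has a convolution inverse $d_0$. Put $x=(x_1,\dots,x_N)$ and $z_0=(d_0,x)$. Taking the inverse filter as the unknown makes the constraints linear, an idea due to Gribonval et al. 2012 [2] and developed in Bilen et al. 2014 [3] and Ling et al. 2016 [4]. Written in the time domain, the program of [1] is

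$$\begin{aligned}\text{minimize}\quad&\sum_{n=1}^N\|\xi_n\|_1\\ \text{subject to}\quad& d*y_n=\xi_n,\quad n=1,\dots,N,\\ &\langle w,(d,\xi)\rangle=c,\end{aligned}\tag{2}$$

where $w$ is a weight vector and $c\ne0$. We allow complex unknowns. A unique minimizer that is real is also the unique minimizer over real unknowns.

The closest earlier method is the ER-SpUD algorithm of Spielman et al. 2012 [5] for dictionary learning, whose analysis was sharpened in Adamczak 2016 [6] and Błasiok et al. 2016 [7]. These results require independent coefficients, which the shifts of $x$ do not provide. For problem (1), Wang et al. 2016 [8] analyze a linear program for $N\gtrsim L\log^4L$ under a dominance condition on the filter. Conditions relating the normalization to the filter also appear in Sun et al. 2021 [9] for a single input, and in Ye et al. 2024 [10] for graph filters. The nonconvex guarantees of Li et al. 2018 [11], Qu et al. 2019 [12] and Shi et al. 2019 [13] cover denser inputs, but require $N$ to be much larger than $L$.

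### 1.1 The model and the role of the weight

As in [1], the supports $T_n$ are independent, uniformly random sets of prescribed sizes $1\le|T_n|\le T$. Given the supports and the moduli of the entries, the signs are independent and uniform. The moduli are arbitrary. Theorem 1.1 of [1] assumes that, for a constant $K\geq 1$,

$$R:=\frac{\max_{n,k}|\hat x_n[k]|^2}{\min_k\sum_n|\hat x_n[k]|^2}\le\frac KN,\qquad \langle w,z_0\rangle\ne0.\tag{3}$$

It asserts that (2) solves (1) with probability $1-O(L^{-\beta})$ when $L\gtrsim\beta N$ and $N\gtrsim\beta T^2$. The abstract of [1] allows logarithmic factors in these bounds. The assertion cannot hold for every weight permitted by (3).

**Proposition 1 (Counterexample).** *Let $L\ge2$, $N\geq1$ and the invertible filter $h$ be arbitrary. Let each input have two spikes, of moduli $2$ and $1$, and take $\hat d[0]=c$ as the normalization. Then (3) always holds with $K=9$. Yet with probability at least $1-2^{-N}$, no scaled shift of $z_0$ is a minimizer of (2).*

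*Proof.* We have $1\le|\hat x_n[k]|\le3$ and $\langle w,z_0\rangle=1/\hat h[0]$, which gives (3). By scaling, take $c=1/\hat h[0]$. The feasible scaled shifts are then the points $S^jz_0$, each of cost $3N$. Their average is feasible and has cost $\sum_n|\sum_tx_n[t]|$. This is less than $3N$ unless the two signs agree in every input. □

One incorrect step in [1] is the passage from its equation (75) to (76). The matrix norm there equals $\max_k\sum_n|\hat y_n[k]|^2$, and is bounded in (76) by $\sqrt N\max_{n,k}|\hat y_n[k]|^2$. For the identity filter, (3) makes it at least $(N/K)\max_{n,k}|\hat y_n[k]|^2$.

The weight has to distinguish $z_0$ from its shifts. Define

$$a_j=\langle w,S^jz_0\rangle,\qquad j\in\mathbb Z_L.$$

If $a_j\neq0$, the point $(c/a_j)S^jz_0$ is feasible and has cost $|c/a_j|\,\|x\|_1$. Hence $(c/a_0)z_0$ can be the unique minimizer only if $|a_j|<|a_0|$ for all $j\ne0$.

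### 1.2 Main Results

Since $\|x_n\|_2\le\max_k|\hat x_n[k]|$, the bound on $R$ in (3) implies

$$\min_k\sum_{n=1}^N|\hat x_n[k]|^2\ \ge\ \frac NK\max_n\|x_n\|_2^2.\tag{4}$$

We only need this weaker condition.

**Theorem 1.1.** *For $K\ge1$ and $0\le\rho<1$ there is a constant $C=C(K,\rho)$ with the following property. Let $\beta\ge1$, $N\ge C\beta T^2$ and $L\ge CT^2$. Outside an event of probability at most $L^{-\beta}$, condition (4) implies that $(c/a_0)z_0$ is the unique minimizer of (2), simultaneously for all invertible $h$ and all $w$ such that*

$$a_0\ne0,\qquad\sum_{j\ne0}|a_j|\le\rho|a_0|.\tag{5}$$

Condition (5) replaces the hypothesis $a_0\ne0$ of [1]. The remaining hypotheses follow from those of [1], and no logarithm is hidden. Although (5) is not necessary for each individual weight, the range $\rho<1$ cannot be enlarged. Indeed, the shifts of $d_0$ form a basis, so some $w$ gives $a=(1,1,0,\dots,0)$, which violates the necessary condition above.

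Condition (5) involves the unknown solution. The second theorem shows that (1) can be solved through (2) without being given a good weight. We say that the moduli are *independent of the positions* if each input has a fixed list of moduli, placed on its support in uniformly random order, independently for different inputs. By conditioning, this covers i.i.d. symmetric nonzero amplitudes.

**Theorem 1.2.** *Suppose that the moduli are independent of the positions. Let $\beta\ge1$ and $L\ge N\ge C\beta T^2\log L$, with $C=C(K)$ large enough. The procedure of Section 3 uses only $\beta$ and the outputs $y_n$, and solves $O(\beta L\log L)$ real instances of (2). For each invertible $h$, outside an event of probability at most $4L^{-\beta}$, condition (4) implies that it returns a nonzero multiple $d$ of a shift of $d_0$.*

The vectors $d*y_n$ and the inverse of $d$ are then the inputs and the filter, up to scaling and shift.

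### 1.3 Why it works

Every competitor to $x$ in (2) is a multiple of $x$ plus a combination $\sum_{j\ne0}u_jS^jx$. By (4), this combination has large $\ell_2$ norm. Its entries are small, and little of its energy lies on the support of $x$, because a random sparse set barely meets its shifts. It therefore has large $\ell_1$ norm off that support, and this cost exceeds what the competitor can save on the support. No Gram matrix has to be inverted, so the matrix concentration, Schur complement and Neumann series of [1] are not needed.

The change of variables and the direct comparison of costs follow [5]. So do the ideas, used in Section 3, of normalizing with a sum of two data columns and selecting by sparsity. Absorbing a small $\ell_2$ error into an optimality condition is the principle of the inexact certificates of Gross 2011 [14].

## 2. PROOF OF THEOREM 1.1

Put $g=d*h$ and $Xg=(g*x_n)_n=\sum_jg_jS^jx$. The convolution constraints in (2) say that $(d,\xi)=\sum_jg_jS^jz_0$. After rescaling $w$ and the unknowns we may assume $a_0=c=1$, and (2) becomes

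$$\text{minimize }\|Xg\|_1\quad\text{subject to}\quad\sum_ja_jg_j=1.\tag{6}$$

We must show that the unit spike $e_0$ is the only minimizer. Dividing the cost by $\max_n\|x_n\|_2$, we may assume from now on that $\|x_n\|_2\le1$ for all $n$, and use (4) in the form

$$\sum_n|\hat x_n[k]|^2\ge N/K\quad\text{for all }k.\tag{7}$$

Let $\Omega$ be the support of $x$, and let $s=\operatorname{sign}(x)$, with $s=0$ off $\Omega$. Write

$$\Phi(u)=\|(Xu)_{\Omega^c}\|_1.$$

Set $b_0=0$, and for $j\ne0$ define

$$D_j=\{(n,t):t\in T_n,\ t+j\in T_n\},\qquad b_j=\langle s,S^jx\rangle=\sum_{(n,t)\in D_j}x_n[t]\,s_n[t+j].$$

Randomness enters only through the next lemma.

**Lemma 2.1 (Small overlaps).** *Let $0<\varepsilon\le1$, $\beta\geq1$, $N\ge C\beta T^2$ and $L\ge CT^2$, with $C=C(\varepsilon)$ large enough. With probability at least $1-L^{-\beta}$,*

$$\max_{j\ne0}|D_j|\le\varepsilon N\qquad\text{and}\qquad\|b\|_2\le\varepsilon N.\tag{8}$$

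The rest of the argument is deterministic.

**Proposition 2 (Recovery criterion).** *Assume (7) and (8) with $\varepsilon=(1-\rho)/(5K)$, and let $a_0=1$. Then $e_0$ is the unique minimizer of (6) provided that*

$$\|x\|_1\Big|\sum_ja_ju_j\Big|\le\rho\,\Phi(u)+2\varepsilon N\|u\|_2\quad\text{for all }u\text{ with }u_0=0.\tag{9}$$

*Moreover, (9) holds whenever $\sum_{j\ne0}|a_j|\le\rho$.*

The event (8) involves neither $h$ nor $w$, so these two statements give Theorem 1.1.

### 2.1 Proof of Lemma 2.1

We use two classical bounds (see Hoeffding 1963 [15]), valid for all $\theta>0$.

- *Chernoff.* A sum $Y$ of independent variables in $[0,T]$ with $\mathbb EY\le\nu$ satisfies $\mathbb P(Y\ge\theta)\le(e\nu/\theta)^{\theta/T}$.
- *Hoeffding.* Independent uniform signs $\eta_i$ and real coefficients $\alpha_i$ satisfy $\mathbb P(|\sum_i\alpha_i\eta_i|>\theta\|\alpha\|_2)\le2e^{-\theta^2/2}$.

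Let $\lambda=\varepsilon^2N/T$ and $\sigma_j^2=\sum_{(n,t)\in D_j}x_n[t]^2$. Each $(n,t)$ lies in fewer than $T$ of the sets $D_j$, so $\sum_{j\neq0}\sigma_j^2\le NT$. It therefore suffices to show, for each fixed $j\ne0$, that

$$|D_j|\le\varepsilon N\quad\text{and}\quad b_j^2\le\lambda\sigma_j^2\tag{10}$$

except with probability $L^{-\beta-1}$.

The inputs contribute independently to $|D_j|$. The $n$th contribution lies in $[0,T]$ and has mean $|T_n|(|T_n|-1)/(L-1)\le T^2/L$. Thus

$$\mathbb P(|D_j|\ge\theta)\le\Big(\frac{eNT^2}{L\theta}\Big)^{\theta/T}.\tag{11}$$

*Case $L\ge T^4$.* Take $\theta=\lambda$. The base in (11) is at most $e\varepsilon^{-2}L^{-1/4}\le L^{-1/8}$, since $L\ge C$. Hence $|D_j|\le\lambda\le\varepsilon N$ except with probability $L^{-\varepsilon^2C\beta/8}$. Cauchy–Schwarz gives $b_j^2\le|D_j|\sigma_j^2$, and (10) follows.

*Case $L<T^4$.* Now $T\geq\frac14\log L$, so $\lambda\ge\frac14\varepsilon^2C\beta\log L$. Taking $\theta=\varepsilon N$ in (11), with $C\ge e^2/\varepsilon$, gives $\mathbb P(|D_j|\ge\varepsilon N)\le e^{-\lambda}$.

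Next, condition on the supports and moduli. Each term $|x_n[t]|\,s_n[t]s_n[t+j]$ of $b_j$ shares a sign variable with at most two other terms. Greedy colouring splits the terms into three classes, within each of which no sign variable is shared (a standard device, see Janson 2004 [16]). Hoeffding's bound with $\theta=\sqrt\lambda/3$, applied to each class, gives $\mathbb P(b_j^2>\lambda\sigma_j^2)\le6e^{-\lambda/18}$. So (10) fails with probability at most $7L^{-\varepsilon^2C\beta/72}$.

In both cases the failure probability is at most $L^{-\beta-1}$ for $C$ large. □

### 2.2 Proof of Proposition 2

Let $u_0=0$. By Cauchy–Schwarz, every entry of $Xu$ satisfies

$$|(u*x_n)[r]|^2\le\sum_{t\in T_n}|u_{r-t}|^2\le\|u\|_2^2.$$

Summing the first inequality over $(n,r)\in\Omega$ gives

$$\|(Xu)_\Omega\|_2^2\le\sum_{j\ne0}|D_j||u_j|^2\le\varepsilon N\|u\|_2^2.\tag{12}$$

The second gives $\|(Xu)_{\Omega^c}\|_2^2\le\|u\|_2\Phi(u)$. Since $\|Xu\|_2^2\ge(N/K)\|u\|_2^2$ by (7) and Parseval, we conclude that

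$$\Phi(u)\ge(1/K-\varepsilon)N\|u\|_2.\tag{13}$$

A feasible point of (6) has the form $g=g_0e_0+u$, with $u_0=0$ and $g_0=1-\sum_ja_ju_j$. Off $\Omega$ we have $Xg=Xu$. Using (8) and (9), and then (13),

$$\begin{aligned}\|Xg\|_1&\ge\operatorname{Re}\langle s,Xg\rangle+\Phi(u)\\&=\|x\|_1\operatorname{Re}g_0+\operatorname{Re}\langle b,u\rangle+\Phi(u)\\&\ge\|x\|_1+(1-\rho)\Phi(u)-3\varepsilon N\|u\|_2\\&\ge\|x\|_1+\varepsilon N\|u\|_2.\end{aligned}$$

Thus every feasible $g\ne e_0$ costs strictly more than $e_0$.

For the last assertion, fix $j\ne0$ and expand

$$\langle S^js,Xu\rangle=\|x\|_1u_j+\sum_ib_{i-j}u_i.$$

On the left, the entries off $\Omega$ contribute at most $\Phi(u)$ in modulus. The vector $S^js$ has $|D_j|$ nonzero entries in $\Omega$, so by (12) the entries in $\Omega$ contribute at most $\varepsilon N\|u\|_2$. By (8), the sum on the right also has modulus at most $\varepsilon N\|u\|_2$. Therefore

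$$\|x\|_1|u_j|\le\Phi(u)+2\varepsilon N\|u\|_2.$$

Multiplying by $|a_j|$ and summing over $j\ne0$ gives (9). □

This completes the proof of Theorem 1.1.

## 3. PROOF OF THEOREM 1.2

Let $q=\lceil(\beta+2)\log_2L\rceil$ and $\tau=\sqrt L/8$. For $C$ large we have $T\le\tau$ and $2qT\le N/(2K)$. Split the indices $1,\dots,N$ into two sets $I_1,I_2$ of size $q$ and a remainder $I_3$. Write $\|\cdot\|_0$ for the number of nonzero entries. The procedure has two steps.

1. For each $m\in I_1$, each $\ell\in\mathbb Z_L$ and each choice of sign, solve (2) over real unknowns, using the outputs in $I_3$ and the normalization
$$(d*y_m)[0]\pm(d*y_m)[\ell]=1.\tag{14}$$
Keep one minimizer $d$ of each feasible program, chosen without reference to $I_2$. This gives at most $2qL\le L^2$ candidates.

2. Discard each $d$ such that $\|d*y_n\|_0>\tau$ for some $n\in I_2$. Return a survivor $d$ such that, for every survivor $d'$, the inequality $\|d*y_n\|_0\le\|d'*y_n\|_0$ holds for more than half of the $n\in I_2$.

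In the variable $g=d*h$, constraint (14) reads $\sum_ja_jg_j=1$ with

$$a_j=x_m[-j]\pm x_m[\ell-j],\tag{15}$$

which does not involve $h$. Call $a\in\mathbb R^L$ *peaked* if

$$a_0=1,\qquad|a_j|\le2/3\ \ (j\ne0),\qquad\|a\|_1\le2T.$$

We keep the normalization $\max_n\|x_n\|_2=1$, which is now deterministic. The three lemmas below show that a peaked weight occurs in step 1, that it yields a correct candidate, and that step 2 recognizes this candidate.

**Lemma 3.1.** *For each $m$, with probability at least $1/2$, one of the vectors (15) is a nonzero multiple of a shift of a peaked vector.*

**Lemma 3.2.** *Fix a peaked vector $a$ and $0<\varepsilon\le1$. Consider $N$ inputs with $\|x_n\|_2\le1$ and moduli independent of the positions. If $L\ge384T^2$, then (9) holds with $\rho=4/5$, except with probability $2\exp(-\varepsilon^2N/(4T^2))$.*

**Lemma 3.3.** *Fix $g$ with $\|g\|_0\ge2$. With probability at least $1-2^{-q}$, either $\|g*x_n\|_0>\tau$ for some $n\in I_2$, or $\|g*x_n\|_0>|T_n|$ for more than half of the $n\in I_2$.*

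We first deduce the theorem. We have $|\hat x_n[k]|^2\le T$ and $2qT\le N/(2K)$. So $|I_3|\ge N/2$, and (4) implies that the inputs in $I_3$ satisfy (7) with $|I_3|$ and $2K$ in place of $N$ and $K$.

By Lemma 3.1, except with probability $2^{-q}$, some weight in step 1 is peaked after a scaling and a shift. Condition on the inputs in $I_1$ and fix such a weight. Apply Lemmas 2.1 and 3.2 to the inputs in $I_3$, with $\varepsilon=1/(50K)$. Each fails with probability at most $L^{-\beta}$. When both succeed and (4) holds, Proposition 2 applies with $\rho=4/5$. The cost $\|Xg\|_1$ is homogeneous and shift invariant, so the minimizer $g$ for this weight is a single spike. The corresponding candidate is therefore *correct*, meaning a nonzero multiple of a shift of $d_0$.

The candidates are independent of the inputs in $I_2$, and each incorrect one has $\|d*h\|_0\ge2$. Hence the conclusion of Lemma 3.3 holds for all incorrect candidates, except with probability $L^22^{-q}\le L^{-\beta}$. A correct candidate has $\|d*y_n\|_0=|T_n|\le\tau$, so it survives. It ties with the other correct candidates, and is strictly sparser than each incorrect survivor on more than half of $I_2$. Thus exactly the correct candidates qualify in step 2. The failure probabilities sum to at most $4L^{-\beta}$, which proves Theorem 1.2.

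In the proofs of the lemmas, $\mu_1\ge\dots\ge\mu_p>0$ are the moduli of the input under consideration, and $t_1,\dots,t_p$ are their positions. These form a uniformly random tuple of distinct elements of $\mathbb Z_L$.

### 3.1 Proof of Lemma 3.1

Every vector (15) has $\ell_1$ norm at most $2T\mu_1$. If $p=1$ or $\mu_2\le\mu_1/2$, the choice $\ell=0$ with the plus sign works.

Otherwise take $\ell=t_2-t_1$, with the sign that makes $|a_{-t_1}|=\mu_1+\mu_2>\frac32\mu_1$. All other entries have modulus at most $\mu_1$, unless

$$t_{i'}-t_i=t_2-t_1\quad\text{for some }(i,i')\ne(1,2),\ i\ne i'.$$

For the pair $(2,1)$ this means $2\ell=0$, which has probability at most $1/(L-1)$. Any other pair contains an index outside $\{1,2\}$. The equation determines that position from at most three others, so it has probability at most $1/(L-3)$. The total is at most $T^2/(L-3)\le1/2$. □

### 3.2 Proof of Lemma 3.2

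We test $Xu$ against a truncated version of $a*s_n$, reweighted to remove the bias of the truncation. Let

$$G_n=\Big\{r:\sum_{t\in T_n}|a_{r-t}|\le\tfrac34\Big\}.$$

This set is disjoint from $T_n$ because $a_0=1$. For $j\ne0$, the probability $\pi_{n,j}=\mathbb P(t_i+j\in G_n)$ does not depend on $i$. At $r=t_i+j$, the term $t=t_i$ is at most $2/3$, and the other terms have total mean at most $(T-1)\|a\|_1/(L-1)\le2T^2/L$. Markov's inequality gives $\pi_{n,j}\ge1-24T^2/L\ge15/16$.

Define $v_n=0$ off $G_n$, and

$$v_n[r]=\sum_{t\in T_n}\frac{a_{r-t}}{\pi_{n,r-t}}\,s_n[t],\qquad r\in G_n.$$

Then $\|v_n\|_\infty\le\frac45$ and $\|v_n\|_1\le\frac{32}{15}T^2$, so $\|v_n\|_2^2\le2T^2$.

Let $Z_n[j]=\langle v_n,S^jx_n\rangle=\sum_ix_n[t_i]v_n[t_i+j]$. Averaging first over the signs and then over the positions gives, for $j\ne0$,

$$\mathbb EZ_n[j]=\sum_i\mu_i\,\frac{a_j}{\pi_{n,j}}\,\mathbb P(t_i+j\in G_n)=\|x_n\|_1a_j.$$

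Put $v=(v_n)_n$ and $W=\sum_n(Z_n-\mathbb EZ_n)$. Since $v$ vanishes on $\Omega$, every $u$ with $u_0=0$ satisfies

$$\|x\|_1\Big|\sum_ja_ju_j\Big|=|\langle v,Xu\rangle-\langle W,u\rangle|\le\tfrac45\Phi(u)+\|W\|_2\|u\|_2.$$

It remains to show that $\|W\|_2\le2\varepsilon N$ with the stated probability.

We use Bernstein's inequality in Euclidean space, a consequence of Theorem 3.4 in Pinelis 1994 [17]. If $Y_n$ are independent centered vectors with $\|Y_n\|_2\le M$ and $\sum_n\mathbb E\|Y_n\|_2^2\le V$, then

$$\mathbb P\Big(\Big\|\sum_nY_n\Big\|_2\ge\theta\Big)\le2\exp\Big(-\frac{\theta^2}{2V+2M\theta/3}\Big).\tag{16}$$

Here $\|Z_n\|_2\le\|x_n\|_1\|v_n\|_2\le\sqrt2\,T^{3/2}$, so we may take $M=3T^2$.

For the variance, note that $|\hat Z_n[k]|=|\hat x_n[k]|\,|\hat v_n[k]|$. Given the positions, $\hat x_n[k]$ and $\hat v_n[k]$ are linear forms in the signs. Expanding the fourth power shows that any such form $Y$ satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. Cauchy–Schwarz over the signs, followed by averaging over the positions, then gives

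$$\mathbb E|\hat Z_n[k]|^2\le3\|x_n\|_2^2\,\mathbb E|\hat v_n[k]|^2.$$

By Parseval, $\mathbb E\|Z_n\|_2^2\le6T^2$, so we may take $V=6NT^2$. Inequality (16) with $\theta=2\varepsilon N$ finishes the proof. □

### 3.3 Proof of Lemma 3.3

Let $k=\|g\|_0$, and suppose first that $k>2\tau$. Flipping one sign of $x_n$ changes $k$ entries of $g*x_n$, so at most one of the two outcomes is $\tau$-sparse. All $q$ vectors $g*x_n$, $n\in I_2$, are therefore $\tau$-sparse with probability at most $2^{-q}$.

Now let $2\le k\le2\tau$, and consider the $kp$ sums $j+t_i$ with $g_j\ne0$. Each coincides with another of these sums with probability at most $k(p-1)/(L-1)\le kT/L$. Each sum that coincides with no other gives a nonzero entry of $g*x_n$. Thus $\|g*x_n\|_0\le p$ forces at least $kp-p\ge kp/2$ of the sums to be involved in a coincidence. By Markov's inequality, this has probability at most

$$2kT/L\le4\tau^2/L=1/16.$$

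It occurs for at least half of $I_2$ with probability at most $2^q16^{-q/2}=2^{-q}$. □

## 4. CONCLUSION

The recovery theorem of [1] fails for arbitrary weights. Under the dominance condition (5), it holds with the announced scaling and probability, and follows from a count of overlaps between the supports and their shifts. For moduli independent of the positions, the same criterion shows that weights built from the outputs recover any invertible filter when $L\ge N\gtrsim\beta T^2\log L$. Neither theorem reaches the scalings $L\gtrsim T$ and $N\gtrsim1$ suggested by the experiments in [1].

## REFERENCES

[1] Cosse, A., "A note on the blind deconvolution of multiple sparse signals from unknown subspaces," *Wavelets and Sparsity XVII, Proc. SPIE* (2017).

[2] Gribonval, R., Chardon, G., and Daudet, L., "Blind calibration for compressed sensing by convex optimization," *Proc. ICASSP*, 2713–2716 (2012).

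[3] Bilen, C., Puy, G., Gribonval, R., and Daudet, L., "Convex optimization approaches for blind sensor calibration using sparsity," *IEEE Trans. Signal Process.* **62**(18), 4847–4856 (2014).

[4] Ling, S. and Strohmer, T., "Self-calibration via linear least squares," arXiv:1611.04196 (2016).

[5] Spielman, D. A., Wang, H., and Wright, J., "Exact recovery of sparsely-used dictionaries," *Proc. COLT*, arXiv:1206.5882 (2012).

[6] Adamczak, R., "A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries," arXiv:1601.02049 (2016).

[7] Błasiok, J. and Nelson, J., "An improved analysis of the ER-SpUD dictionary learning algorithm," arXiv:1602.05719 (2016).

[8] Wang, L. and Chi, Y., "Blind deconvolution from multiple sparse inputs," *IEEE Signal Process. Lett.* **23**(10), 1384–1388 (2016).

[9] Sun, Q. and Donoho, D., "Convex sparse blind deconvolution," arXiv:2106.07053 (2021).

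[10] Ye, C. and Mateos, G., "Blind deconvolution on graphs: Exact and stable recovery," arXiv:2409.12164 (2024).

[11] Li, Y. and Bresler, Y., "Multichannel sparse blind deconvolution on the sphere," arXiv:1805.10437 (2018).

[12] Qu, Q., Li, X., and Zhu, Z., "A nonconvex approach for exact and efficient multichannel sparse blind deconvolution," arXiv:1908.10776 (2019).

[13] Shi, L. and Chi, Y., "Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently," arXiv:1911.11167 (2019).

[14] Gross, D., "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory* **57**(3), 1548–1566 (2011).

[15] Hoeffding, W., "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* **58**, 13–30 (1963).

[16] Janson, S., "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms* **24**(3), 234–248 (2004).

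[17] Pinelis, I., "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.* **22**(4), 1679–1706 (1994).
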